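# Disjunctive hulls and Helly numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li proved that the disjunctive hull of a polyhedron and a split disjunction is determined by the bases of the constraint system, and that $n$ constraints at a time suffice for a two-term disjunction in $\mathbb R^n$. We replace the disjunction by an arbitrary nonempty closed set $F$ and allow arbitrary convex constraints. If the Helly number $H(F)$ is finite, relaxations with at most $H(F)-\dim F$ constraints determine the hull. If it is infinite, no fixed number of constraints suffices. The bound is exact whenever $F$ is locally a finite union of polyhedra and is invariant under translation along a line. The earlier theorems are special cases. We also obtain the exact worst-case numbers $(t-1)n$ for disjunctions with $t\ge2$ closed convex terms, and $2^p(q+1)-p-q$ for mixed integer hulls with $p$ integer and $q$ continuous variables.

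## 1. Introduction

An intersection cut, introduced by Balas [4], is derived from a basis of a linear system and ignores all other constraints. Andersen, Cornuéjols and Li [1, Theorem 1] showed that, for split disjunctions, nothing is lost in this way if all bases are used. Intersection cuts therefore describe the split closure of Cook, Kannan and Schrijver [10]. The 0–1 case is due to Balas and Perregaard [6], and Dash, Günlük and Raack [12] later gave a short proof of the general case. For two-term disjunctions in $\mathbb R^n$, relaxations with $n$ constraints still suffice, although they need not be bases [1, Theorem 3].

The authors of [1] asked how far their theorem extends, and showed that it fails for the integer hull in dimension three. Jörg [15] gave a counterexample with four terms, and Dash, Günlük and Molinaro [11] gave one for cross cuts. Balas and Kis [5] characterized the lift-and-project cuts that are equivalent to intersection cuts. Basu and Jiang [7] studied relaxations of pure integer programs by two half-spaces.

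We ask how many constraints must be considered simultaneously for a given disjunction. The best earlier bound that we know for general sets comes from the theory of binding constraints of Doignon [13], Bell [8], Scarf [16] and Hoffman [14]; see also [2, 9]. If the set $F$ of points satisfying the disjunction has Helly number $H(F)$, then every valid inequality for a nonempty disjunctive hull follows from $H(F)-1$ constraints. For a split this gives $2n-1$, so it does not explain the theorem of [1]. We show that the whole dimension of $F$ can be subtracted, and that this is exact for every polyhedral disjunction in which some variable does not appear.

### 1.1. Notation

Let $P=\{x\in\mathbb R^n: Ax\le b\}$, where $n\ge1$ and the rows of $A$ are nonzero and indexed by a finite set $M$. For $T\subseteq M$, the rows in $T$ form the matrix $A_T$, of rank $r(T)$, and define the relaxation $P(T)$. Let $r:=r(M)$, and let $\mathcal B_r^*$ be the family of linearly independent $r$-subsets of $M$. For convex sets $K_i$, $i\in M$, we write $K(T):=\bigcap_{i\in T}K_i$ and $K_{-i}:=K(M\setminus\{i\})$.

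Throughout, $F\subseteq\mathbb R^n$ is nonempty and closed, and $d:=\dim F$ is the dimension of its affine hull. Let $h(F)$ be the least $k$, possibly infinite, such that every linear system satisfies

$$\operatorname{Conv}(P\cap F)=\bigcap_{T\subseteq M,\ |T|\le k}\operatorname{Conv}(P(T)\cap F).\tag{1}$$

A finite family of convex sets is *critical* for $F$ if $F\cap K(M)=\emptyset$ and $F\cap K_{-i}\neq\emptyset$ for all $i$. A point of $F\cap K_{-i}$ is a *witness* for $i$. The *Helly number* $H(F)$ is the supremum of the sizes of critical families. Helly's theorem states that $H(\mathbb R^n)=n+1$.

The family is *$x$-critical* for $F$ if

$$x\notin \operatorname{Conv}(F\cap K(M))\quad\text{and}\quad x\in\operatorname{Conv}(F\cap K_{-i})\ \text{ for all } i\in M.$$

Whenever $x\notin\operatorname{Conv}(F\cap K(M))$, some subfamily, possibly empty, is $x$-critical.

### 1.2. Main contributions

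Theorem 1 gives the inequality $h(F)\le H(F)-d$ for every nonempty closed set $F$. Its proof needs no linear description of the disjunction or of the constraints. Theorem 2 gives a formula for $H(F)$ when $F$ is locally polyhedral, and proves $h(F)=H(F)-d$ when $F$ is also invariant along a line.

These results count constraints. For splits they yield bases, and hence intersection cuts. For other disjunctions we do not claim a closed form for the cuts.

Sect. 2 states the results. Theorems 1 and 2 are proved in Sect. 3 and Sect. 4, and their consequences in Sect. 5.

## 2. Outline

### 2.1. Arbitrary closed sets

**Theorem 1.** *Let $F\subseteq\mathbb R^n$ be a nonempty closed set of dimension $d$.*

*(i) If $H(F)$ is finite, then every finite family of convex sets $K_i$, $i\in M$, satisfies*

$$\operatorname{Conv}(K(M)\cap F)=\bigcap_{T\subseteq M,\ |T|\le H(F)-d}\operatorname{Conv}(K(T)\cap F).$$

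*(ii) We have $H(F)/(d+1)\le h(F)\le H(F)-d$. In particular, (1) holds for some fixed $k$ and all linear systems if and only if $H(F)$ is finite.*

Both inequalities in (ii) are equalities when $F$ is convex. The second can be strict. For $F=\{0,1\}^3$ we have $H(F)-d=5$, whereas $h(F)\le4$, as shown at the end of Sect. 3.

### 2.2. Polyhedral disjunctions

Call $F$ *locally polyhedral* if its intersection with every closed cube is a finite union of polytopes. This includes all finite disjunctions of linear systems and the sets $\mathbb Z^p\times\mathbb R^q$.

Near a point $z\in F$, such a set coincides with $z+C(z)$, where $C(z)$ is a finite union of polyhedral cones. Let $V(z)$ be the largest linear space satisfying $C(z)+V(z)=C(z)$. The *weight* of $z$ is

$$w(z):=1+\dim V(z).$$

A finite set $\Pi\subseteq F$ is *hollow* if $F\cap\operatorname{Conv}(\Pi)=\Pi$ and every point of $\Pi$ is a vertex of $\operatorname{Conv}(\Pi)$. We write $w(\Pi):=\sum_{z\in\Pi}w(z)$.

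**Theorem 2.** *Let $F$ be nonempty and locally polyhedral, of dimension $d$.*

*(i) $H(F)=\sup\{w(\Pi):\Pi\text{ hollow}\}$.*

*(ii) If $F+\mathbb Rv=F$ for some $v\ne0$, then $h(F)=H(F)-d$.*

For discrete sets all weights equal one, and (i) is Hoffman's formula [14]. For a split, a heaviest hollow set has one point on each boundary hyperplane. Its weight is $2n$, and subtracting $n$ gives the size of a basis.

### 2.3. Special disjunctions

**Corollary 1.** *Let $F$ be a union of $t\ge2$ closed convex sets.*

*(i) $\operatorname{Conv}(P\cap F)$ is the intersection of the sets $\operatorname{Conv}(P(T)\cap F)$ with $|T|\le(t-1)\min\{n,\,r(T)+1\}$.*

*(ii) If $F$ is the complement of the interior of a full-dimensional polyhedron with exactly $t$ facets, then $h(F)=(t-1)n$.*

*(iii) If $F=\{x:\pi^Tx\le\pi_0^1\text{ or }\pi^Tx\ge\pi_0^2\}$ with $\pi\neq0$ and $\pi_0^1<\pi_0^2$, then the sets $T\in\mathcal B_r^*$ suffice.*

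Part (iii) is Theorem 1 of [1], and part (i) with $t=2$ gives Theorem 3 of [1].

The next result determines what must replace bases for the mixed integer hull.

**Corollary 2.** *For all integers $p,q\ge0$ with $n=p+q\ge1$,*

$$h(\mathbb Z^p\times\mathbb R^q)=2^p(q+1)-n,$$

*and rational systems attain this value. Thus $n$ constraints suffice for all systems exactly when $p\le1$ or $(p,q)=(2,0)$.*

For instance, the three-dimensional counterexample in [1] needs four constraints. The worst case in $\mathbb Z^3$ is five.

Finally, we characterize the polyhedral disjunctions for which $n$ constraints suffice in the presence of many other variables.

**Corollary 3.** *Let $S\subseteq\mathbb R^k$ be locally polyhedral of dimension $k\ge1$. Let $q\ge\max\{1,2k-2\}$ and $n=k+q$. Then $h(S\times\mathbb R^q)\le n$ if and only if $S$ has no hollow set of three points.*

## 3. Relaxations with few constraints

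The upper bound in Theorem 1 is a consequence of the following statement.

**Proposition 1.** *If $F$ has an $x$-critical family of $s$ convex sets, then $H(F)\ge s+d$.*

We prove it by adding $d$ convex sets that exclude the remaining points of $F$, in such a way that every set has a witness.

### 3.1. Main case: the feasible points and $x$ span the space

For a polytope, the additional witnesses could be taken from a facet. Since our hull may have no facets, we use the following substitute. The maximum determinant choice in its proof is the classical one behind Auerbach bases and barycentric spanners [3].

**Lemma 1.** *Let $Z\subseteq\mathbb R^e$, $e\ge1$, be compact and span $\mathbb R^e$, with $0\notin\operatorname{Conv}(Z)$. Then $D:=\{a: a^Tz\ge1\ \forall z\in Z\}$ has an extreme point $\bar a$. For $\eta>0$, put $\delta_\eta(y):=(1+\eta)\bar a^Ty-1$. There exist $z^1,\dots,z^e\in Z$ and $u^1,\dots,u^e\in\mathbb R^e$, depending on $\eta$, such that*

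$$(u^k)^Tz^k=\delta_\eta(z^k),\qquad (u^k)^Tz^l=0\quad(l\ne k),\tag{2}$$

*and every $u^k$ tends to $0$ as $\eta\to0$.*

*Proof.* The closed convex set $D$ is nonempty by strict separation. It contains no line because $Z$ spans $\mathbb R^e$. Hence it has an extreme point $\bar a$.

We have $\delta_\eta\ge\eta$ on $Z$. Choose $z^1,\dots,z^e\in Z$ maximizing the absolute determinant of the vectors $z^k/\delta_\eta(z^k)$. The maximum exists and is positive, so (2) defines the vectors $u^k$. By Cramer's rule, every $z\in Z$ satisfies

$$\frac{z}{\delta_\eta(z)}=\sum_{k=1}^e c_k\frac{z^k}{\delta_\eta(z^k)}\quad\text{with } |c_k|\le1 .$$

Multiplying by $u^k$ gives $|(u^k)^Tz|\le\delta_\eta(z)$. Therefore $(1+\eta)\bar a\pm u^k\in D$.

Suppose $\|u^k\|\ge c>0$ along a sequence $\eta\to0$. By convexity, the inclusion remains true after scaling these vectors to norm $c$. A convergent subsequence then gives $u\neq0$ with $\bar a\pm u\in D$. This contradicts the choice of $\bar a$. □

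**Lemma 2.** *Let $F\subseteq\mathbb R^e$, $e\geq 1$, be compact, and let $K_1,\dots,K_s$ be an $x$-critical family of compact convex sets. Put $Z:=F\cap K_1\cap\dots\cap K_s$. If $\operatorname{Aff}(Z\cup\{x\})=\mathbb R^e$, then $F$ has a critical family of size $s+e$.*

*Proof.* Translate so that $x=0$, and apply Lemma 1. Since $0\in\operatorname{Conv}(F\cap K_{-i})$, there is $y^i\in F\cap K_{-i}$ with $\bar a^Ty^i\le0$. These points do not depend on $\eta$. For $k=1,\dots,e$, define

$$\varphi_k(y):=\delta_\eta(y)-\sum_{l=1}^e(u^l)^Ty+e\,(u^k)^Ty,\qquad L_k:=\{y:\varphi_k(y)\le0\}.$$

Since $\sum_k\varphi_k=e\,\delta_\eta$ is positive on $Z$, no point of $F$ lies in all of $K_1,\dots,K_s,L_1,\dots,L_e$.

By (2), $\varphi_k(z^l)=0$ for $k\ne l$. Thus $z^l$ is a witness for $L_l$. As $\eta\to0$, we have $\varphi_k(y^i)\to\bar a^Ty^i-1\le-1$. For small $\eta$, the point $y^i$ therefore lies in every $L_k$ and is a witness for $K_i$. □

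### 3.2. Reduction to the main case

**Lemma 3.** *Suppose a compact set $F$ has an $x$-critical family of $s\ge2$ compact convex sets. Among all such families of size $s$, choose one maximizing the dimension of*

$$E:=\operatorname{Aff}(Z\cup\{x\}),\qquad Z:=F\cap K_1\cap\dots\cap K_s.$$

*Then this family is $x$-critical for $F\cap E$, and $\dim E\ge1$.*

*Proof.* Because $s\ge2$, every $K_i$ contains $x$. Fix $j$, put $U:=F\cap K_{-j}$, and suppose that $x\notin\operatorname{Conv}(U\cap E)$. Since $x\in\operatorname{Conv}(U)$, the set $U\setminus E$ is nonempty. Let $g$ be the distance to $K_j$, and let $\tau$ be the infimum of $g$ on $U\setminus E$. We enlarge $K_j$ as follows.

(a) *The infimum is attained at $z\in U\setminus E$.* Then $\tau>0$, because $U\cap K_j=Z\subseteq E$. Put $K_j':=\operatorname{Conv}(K_j\cup\{z\})$. Every point of $K'_j$ other than $z$ has $g<\tau$. Hence $U\cap K_j'\subseteq(U\cap E)\cup\{z\}$. As $x\in E$ and $z\notin E$, it follows that $x\notin\operatorname{Conv}(U\cap K_j')$.

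(b) *The infimum is not attained.* Then $U\cap\{g\le\tau\}\subseteq U\cap E$. Some open half-space contains the compact set $U\cap E$ but not $x$. By compactness, it contains $U\cap\{g\le\tau+\epsilon\}$ for some $\epsilon>0$. Put $K_j':=\{g\le\tau+\epsilon\}$.

In both cases, replacing $K_j$ by the larger compact convex set $K'_j$ preserves $x$-criticality and adds a point outside $E$ to $Z$. This contradicts maximality. Hence $x\in\operatorname{Conv}(F\cap E\cap K_{-j})$ for every $j$.

If $E=\{x\}$, this gives $x\in F$ and thus $x\in Z$, a contradiction. □

**Lemma 4.** *Let $E\subseteq\operatorname{Aff}(F)$ be an affine space meeting $F$. If $F\cap E$ has a critical family of size $N$, then $H(F)\ge N+d-\dim E$. In particular, $H(F)\ge d+1$.*

*Proof.* Intersect the sets $K_i$ of the family with $E$. If $\dim E<d$, choose $z\in F\setminus E$. The sets $\operatorname{Conv}(K_i\cup\{z\})$, together with $E$, have the same intersection as the sets $K_i$. The old witnesses remain witnesses, and $z$ is a witness for $E$. This is a critical family of size $N+1$ in $\operatorname{Aff}(E\cup\{z\})$. Repeat until the dimension is $d$.

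For the last assertion, start with a single point of $F$ and the family $\{\emptyset\}$. □

*Proof of Proposition 1.* By Lemma 4, we may assume $s\ge2$. Choose finite sets $W_i\subseteq F\cap K_{-i}$ with $x\in\operatorname{Conv}(W_i)$, and replace $K_i$ by $\operatorname{Conv}(\bigcup_{j\ne i}W_j)$. Let $R$ be a closed ball containing all $W_i$ and $d+1$ affinely independent points of $F$. The new family is $x$-critical for the compact set $F\cap R$.

Take $E$ from Lemma 3. Lemma 2, applied within $E$, gives a critical family of size $s+\dim E$ for $F\cap R\cap E$. By Lemma 4, $H(F\cap R)\ge s+d$. Finally, a critical family for $F\cap R$ becomes critical for $F$ when its members are intersected with $R$. □

For lower bounds we use the following observation. Let $Y$ be a finite set with $|Y|\ge2$, and let $\emptyset\neq Y^+\subseteq Y$. Define

$$P[Y,Y^+]:=\bigcap_{y\in Y^+}\operatorname{Conv}(Y\setminus\{y\}).\tag{3}$$

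Describe this polytope by collecting linear descriptions of the sets on the right. *Each inequality of this system is violated by at most one point of $Y$, and any such point lies in $Y^+$.*

*Proof of Theorem 1.* The inclusion "$\subseteq$" in (i) is clear. A point $x$ outside the left-hand side has an $x$-critical subfamily, of size at most $H(F)-d$ by Proposition 1. This proves (i) and the upper bound in (ii).

For the lower bound, assume $h(F)$ is finite, and note that $h(F)\ge1$. Let $Y$ consist of one witness for each member of a critical family of size $N\ge2$. Then $P:=P[Y,Y]$ misses $F$. By (1) and Helly's theorem in $\operatorname{Aff}(F)$, at most $d+1$ of the sets $\operatorname{Conv}(P(T)\cap F)$ with $|T|\le h(F)$ have empty intersection. Every point of $Y$ violates one of the inequalities involved. Hence $N\le(d+1)h(F)$. □

We can now justify the example $F=\{0,1\}^3$. Suppose it has an $x$-critical family of five sets. Make them compact as above, and choose them as in Lemma 3. The five points $y^i$ of Lemma 2 are distinct and lie in $(F\cap E)\setminus Z$. This forces $E=\mathbb R^3$ and $|Z|=3$. With $x$ translated to the origin, the plane $\bar a^Ty=1$ contains $Z$ and has all $y^i$ strictly on one side. The cube would then have a triangular facet. Thus $h(F)\le4$.

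## 4. Characterization for polyhedral disjunctions

In this section $F$ is locally polyhedral.

### 4.1. From critical families to hollow sets

Fix a closed cube $R_0$, and write $F\cap R_0$ as a finite union of polytopes. The hyperplanes in their descriptions partition $\mathbb R^n$ into finitely many relatively open convex *cells*. The set $F\cap R_0$ is a union of cells, and the relative boundary of a cell consists of cells of smaller dimension.

Let $z\in F$ lie in the interior of $R_0$ and in the cell $\sigma$. Near $z$, membership in $F$ depends only on the position of a point relative to the hyperplanes through $z$. These all contain $\sigma$, so

$$w(z)\ge\dim\sigma+1.\tag{4}$$

The next lemma uses the device of Bell [8] and Scarf [16] of relaxing constraints until they are blocked. The auxiliary set $G$ allows us to remove one cell at a time.

**Lemma 5.** *Let $R$ be a compact convex subset of the interior of $R_0$, and let $X:=F\cap R$. Let $G$ be compact and convex, possibly empty. Suppose $y^1,\dots,y^N\in X$, $N\ge1$, and the sets*

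$$K_i:=\operatorname{Conv}(G\cup\{y^k:k\neq i\})$$

*have no common point in $X$. Then there is a finite set $\Pi\subseteq X$ such that*

*(i) $X\cap\operatorname{Conv}(G\cup\Pi)=\Pi$,*

*(ii) no $z\in\Pi$ belongs to $\operatorname{Conv}(G\cup(\Pi\setminus\{z\}))$,*

*(iii) $w(\Pi)\ge N$.*

*Proof.* We use induction on the number of cells meeting $X$. If $N=1$ and $G=\emptyset$, take $\Pi=\{y^1\}$. Otherwise all $K_i$ are nonempty. Put

$$g_i(y):=\operatorname{dist}(y,K_i)+\eta\|y\|^2-\theta.$$

Choose $\theta>0$ smaller than $\min_{y\in X}\max_i\operatorname{dist}(y,K_i)$, and then $\eta>0$ so small that $g_i<0$ on $K_i$ for all $i$. These functions are strictly convex, and no point of $X$ satisfies all inequalities $g_i\le0$.

Let $\sigma$ be a cell of least dimension meeting $X$. Then $X_\sigma:=X\cap\sigma=R\cap\operatorname{cl}(\sigma)$ is compact and convex. By Helly's theorem, there is an index set $S$ with $|S|\le\dim\sigma+1$ such that no point of $X_\sigma$ satisfies $g_i\le0$ for all $i\in S$.

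Process the indices one at a time, those outside $S$ first. For index $i$, the set

$$U_i:=\{y\in X:g_k(y)<0\text{ for all }k\ne i\}$$

contains $y^i$. Subtract from $g_i$ its infimum on $U_i$, and let $z^i\in X$ be a limit point of a minimizing sequence. Each step preserves the property that no point of $X$ makes all the functions negative. In particular, the amounts subtracted are nonnegative. For $i\notin S$, the point $z^i$ satisfies the original inequalities indexed by $S$, so $z^i\notin X_\sigma$.

From now on, $g_i$ and $U_i$ refer to the final functions. Define

$$O:=\{y:g_i(y)<0\ \forall i\},\qquad B:=\{y:g_i(y)\le0\ \forall i\}.$$

Then $G\subseteq O$, $O\cap X=\emptyset$, and $z^i\in B\cap\operatorname{cl}(U_i)$. By strict convexity, the open segment between two distinct points of $B$ lies in $O$. Hence $B$ contains at most one point of $X_\sigma$.

Let $I:=\{i:z^i\in X_\sigma\}\subseteq S$, and let $J$ consist of the other indices. The compact set

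$$Q_0:=\operatorname{Conv}(G\cup\{z^j:j\in J\})$$

is contained in $O\cup\{z^j:j\in J\}$, so it misses $X_\sigma$. For $j\in J$ we will choose $\tilde y^j\in U_j$ close to $z^j$, and we put $Q:=\operatorname{Conv}(G\cup\{\tilde y^j:j\in J\})$.

(a) *Suppose $I=\emptyset$.* Choose the points so that $Q$ misses $X_\sigma$. Since $g_i<0$ on $\operatorname{Conv}(G\cup\{\tilde y^j:j\ne i\})$, the induction hypothesis applies to $R\cap Q$, $G$ and the points $\tilde y^j$. The resulting set $\Pi$ satisfies $\operatorname{Conv}(G\cup\Pi)\subseteq Q$. It therefore satisfies (i)–(iii) for $X$.

(b) *Suppose $I\ne\emptyset$.* All $z^i$ with $i\in I$ equal one point $z$, and $w(z)\ge|I|$ by (4). If $J=\emptyset$, take $\Pi=\{z\}$; this works because $\operatorname{Conv}(G\cup\{z\})\subseteq O\cup\{z\}$. This also covers the case in which $X$ meets only one cell.

Let $J\ne\emptyset$. The set $\frac12(z+Q_0)$ lies in $O$. Its convex hull with $Q_0$ lies in $O\cup\{z^j:j\in J\}$ and thus misses $X_\sigma$. By compactness, we can choose the points $\tilde y^j$ so that

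$$\tfrac12(z+Q)\subseteq O,\qquad R':=\operatorname{Conv}\big(Q\cup\tfrac12(z+Q)\big)\ \text{ misses }X_\sigma.$$

A point $z+\lambda(y-z)$ with $y\in Q$ lies in $O$ if $0<\lambda\le\frac12$, and in $R'$ if $\frac12\le\lambda\le1$. Therefore

$$X\cap\operatorname{Conv}(Q\cup\{z\})\subseteq(X\cap R')\cup\{z\}.\tag{5}$$

Put $G':=\operatorname{Conv}(G\cup\{z\})$. For $j\in J$, all $g_i$ with $i\in I\cup\{j\}$ are negative on $\operatorname{Conv}(G'\cup\{\tilde y^k:k\in J\setminus\{j\}\})$, except possibly at $z$. The intersection of these sets over $j\in J$ thus lies in $O\cup\{z\}$ and misses $X\cap R'$.

The induction hypothesis for $R\cap R'$ and $G'$ gives a set $\Pi'$ of weight at least $|J|$. Let $\Pi:=\Pi'\cup\{z\}$. Property (i) follows from (5) and property (i) of $\Pi'$. Property (ii) is inherited by the points of $\Pi'$, and it holds for $z$ because $G\cup\Pi'\subseteq R'$ and $z\notin R'$. Finally, $w(\Pi)\ge|J|+|I|=N$. □

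### 4.2. From hollow sets to constraint systems

Call a finite set $Y\subseteq F$ *clean* if every point of $F\cap\operatorname{Conv}(Y)$ has a unique representation as a convex combination of $Y$.

**Lemma 6.** *For every hollow set $\Pi$ there is $\epsilon>0$ with the following property. For each $z\in\Pi$, let $Y_z$ consist of $w(z)$ affinely independent points of $z+V(z)$, at distance less than $\epsilon$ from $z$. Then $Y:=\bigcup_zY_z$ is clean and has $w(\Pi)$ points.*

*Proof.* Choose disjoint open balls $B_z$ around the points $z\in\Pi$, in which $F$ coincides with $z+C(z)$.

The closed set $z+C(z)$ misses $\operatorname{Conv}(\Pi\setminus\{z\})$. Indeed, a common point would differ from the vertex $z$, and an initial part of the segment from $z$ to it would lie in the finite set $F\cap\operatorname{Conv}(\Pi)$. By compactness, for small $\epsilon$ we therefore have

$$Y_z\subseteq F\cap B_z,\qquad F\cap\operatorname{Conv}(Y)\subseteq\bigcup_{z\in\Pi} B_z,\qquad (z+C(z))\cap\operatorname{Conv}(Y\setminus Y_z)=\emptyset.$$

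Let $y\in F\cap\operatorname{Conv}(Y)\cap B_z$. Write any representation of $y$ as $(1-\lambda)u+\lambda v$, with $u\in\operatorname{Conv}(Y_z)$ and $v\in\operatorname{Conv}(Y\setminus Y_z)$. If $\lambda>0$, then

$$v-z=\lambda^{-1}\big((y-z)-(1-\lambda)(u-z)\big)\in C(z)+V(z)=C(z),$$

a contradiction. Every representation of $y$ thus uses only the affinely independent set $Y_z$. □

**Lemma 7.** *Let $Y$ be clean, with $|Y|\ge2$, and let $\Phi$ be a facet of $\operatorname{Conv}(Y)$. Then $h(F)\ge|Y\setminus\Phi|$.*

*Proof.* Put $Y^+:=Y\setminus\Phi$ and $P:=P[Y,Y^+]$, as in (3). The unique representation of a point of $P\cap F$ uses no point of $Y^+$. Hence $\operatorname{Conv}(P\cap F)\subseteq\Phi$.

The pyramids $\operatorname{Conv}(\Phi\cup\{y\})$, $y\in Y^+$, lie on the same side of their common base within $\operatorname{Aff}(Y)$. They therefore share a point $x\notin\Phi$, close to a relative interior point of $\Phi$. A subsystem $T$ with $|T|<|Y^+|$ is satisfied by $Y\cap\Phi$ and by some $y\in Y^+$. Thus $x\in\operatorname{Conv}(P(T)\cap F)$ for every such $T$, although $x\notin\operatorname{Conv}(P\cap F)$. □

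*Proof of Theorem 2.* (i) Take witnesses $y^1,\dots,y^N$ of a critical family, and a cube $R_0$ containing them in its interior. Lemma 5, with $G=\emptyset$ and $R=\operatorname{Conv}\{y^1,\dots,y^N\}$, gives a hollow set of weight at least $N$.

Conversely, let $\Pi$ be nonempty and hollow, and take $Y$ from Lemma 6. Since $Y$ is clean, the sets $\operatorname{Conv}(Y\setminus\{y\})$, $y\in Y$, form a critical family of size $w(\Pi)$.

(ii) By (i) and Theorem 1, it suffices to prove $h(F)\ge w(\Pi)-d$ for every nonempty hollow set $\Pi$. Choose coordinates in which $v$ is the last unit vector, and write $y=(\bar y,y_n)$. Since $v\in V(z)$ for all $z$, the points of $Y$ in Lemma 6 can be moved slightly and independently along $v$.

For each subset of $Y$ whose projections $\bar y$ form an affinely dependent family, fix a nonzero affine dependence $(\mu_y)$. Perturb the last coordinates so that $\sum_y\mu_yy_n\ne0$ for all these dependences. This only requires avoiding finitely many hyperplanes.

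The space $\operatorname{Aff}(Y)$ contains lines in direction $v$, so the polytope $\operatorname{Conv}(Y)$ has a facet $\Phi$ not parallel to $v$. On $\Phi$, the coordinate $y_n$ is an affine function of $\bar y$. By our perturbation, the points of $Y\cap\Phi$ are affinely independent. There are consequently $\dim Y\le d$ of them, and Lemma 7 gives $h(F)\ge w(\Pi)-d$. □

## 5. Multi-term disjunctions and mixed integer hulls

*Proof of Corollary 1.* Let $F=D_1\cup\dots\cup D_t$. We first show that $H(F)\le td$ if $d\ge1$. Work in $\operatorname{Aff}(F)$, and consider convex sets with no common point in $F$. If their intersection is empty, Helly's theorem selects at most $d+1\le td$ of them with empty intersection. Otherwise, for each $j$, it selects at most $d$ whose intersection misses $D_j$. This proves the claim, and Theorem 1 gives $h(F)\le(t-1)d$. If $d=0$, then $h(F)=1$.

(i) Let $T\neq\emptyset$ index an $x$-critical subsystem. Choose a finite set $W\subseteq F$ such that $x\in\operatorname{Conv}(W\cap P(T\setminus\{i\}))$ for every $i\in T$. The subsystem is also $x$-critical for the compact set $F':=\bigcup_j\operatorname{Conv}(W\cap D_j)$.

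Let $\alpha$ strictly separate $x$ from $\operatorname{Conv}(P(T)\cap F')$, with $\alpha=0$ if this set is empty. The map $\psi(y):=(A_Ty,\alpha^Ty)$ has rank at most $\min\{n,r(T)+1\}$. It preserves the values of the constraints and of the separating function. The image system is therefore $\psi(x)$-critical for $\psi(F')$, which is a union of $t$ compact convex sets. The bound just proved gives $|T|\le(t-1)\min\{n,r(T)+1\}$.

(ii) Choose a set $Y_j$ of $n$ affinely independent points in the relative interior of the $j$th facet, and put $Y:=\bigcup_jY_j$. A point of $F\cap\operatorname{Conv}(Y)$ lies on some facet $j$ of the polyhedron, and its representation can use only $Y_j$. Thus $Y$ is clean. Since $\operatorname{Conv}(Y_1)$ is a facet of $\operatorname{Conv}(Y)$, Lemma 7 gives $h(F)\ge(t-1)n$. The reverse inequality follows from (i).

(iii) Let $T$ be $x$-critical. It suffices to show that its rows are linearly independent, because $T$ then extends to a member of $\mathcal B_r^*$. We may assume $|T|\ge2$, so that $x\in P(T)$.

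If $\pi$ were not orthogonal to $\ker A_T$, a line through $x$ in $P(T)$ would meet both terms of the disjunction. This would put $x$ in $\operatorname{Conv}(P(T)\cap F)$. Hence we can pass to the quotient $\mathbb R^n/\ker A_T$, of dimension $r(T)$, in which $F$ is again a split disjunction. The bound for two terms gives $|T|\le r(T)$. □

*Proof of Corollary 2.* Every point of $F=\mathbb Z^p\times\mathbb R^q$ has weight $q+1$. Two points whose integer coordinates agree modulo two have their midpoint in $F$, so a hollow set has at most $2^p$ points. The set $\{0,1\}^p\times\{0\}$ is hollow. Theorem 2(i) thus recovers the known value $H(F)=2^p(q+1)$ [2, 14].

For $q\ge1$, apply Theorem 2(ii). The set $Y$ in its proof can be chosen rational.

For $q=0$, Theorem 1 gives the upper bound. Let $e_1,\dots,e_n$ be the unit vectors, and put

$$Y:=(\{0,1\}^n\setminus\{0\})\cup\{2e_1\}.$$

Fixing coordinates $2,\dots,n$ to values in $\{0,1\}$ gives a face of $\operatorname{Conv}(Y)$ that is a segment between two consecutive integer points. Hence all integer points of $\operatorname{Conv}(Y)$ are vertices, and $Y$ is clean. The inequality $\sum_jy_j\ge1$ defines a facet containing exactly the points $e_1,\dots,e_n$ of $Y$. Lemma 7 gives $h(\mathbb Z^n)\ge2^n-n$.

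Finally, $2^p(q+1)\le2(p+q)$ holds exactly when $p\le1$ or $(p,q)=(2,0)$. □

*Proof of Corollary 3.* Let $F=S\times\mathbb R^q$. A hollow triple in $S$ gives a hollow triple in $F$ of weight at least $3(q+1)$. By Theorem 2, $h(F)\ge3(q+1)-n>n$.

Conversely, suppose $S$ has no hollow triple, and let $\Pi$ be hollow in $F$. No two points of $\operatorname{Conv}(\Pi)$ project to the same point of $S$, since the segment joining them would lie in $F$. It follows that $\Pi$ projects to a hollow subset of $S$ of the same size. Subsets of hollow sets are hollow, so $|\Pi|\le2$.

A single point has weight at most $n+1\le2n$. In a hollow pair neither point is interior to $F$, so each has weight at most $n$. Hence $H(F)\le2n$ by Theorem 2(i), and $h(F)\le n$ by Theorem 1. □
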